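\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}

\title{A Short Convergence Proof for Locally Contractive Tensor Splitting
Methods with Relaxed Anderson Acceleration}
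\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Hu and Liu solve multilinear systems with a strong $\mathcal M$-tensor by
a splitting method with relaxed Anderson acceleration. They bound its
residuals near the solution in terms of a local contraction constant of the
splitting map. We give a short proof of this bound, with the prefactor reduced
to one, whenever that constant exists. A single estimate of the linearized
residual yields both the confinement of the iterates and their rate. An
explicit example shows that contractivity must be assumed: for Euclidean least
squares, the bound does not follow from the $\mathcal M$-tensor hypotheses
alone. Contractivity always holds in a suitably chosen inner product.
\end{abstract}

\section{Introduction}\label{intro}

Given a real tensor $\A=(a_{i_1\cdots i_l})$ of order $l\ge2$ and dimension
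$n$ and a vector $\bb\in\R^n$, consider the multilinear system
\begin{equation}\label{system}
 \A\x^{l-1}=\bb,\qquad\text{where}\quad
 (\A\x^{l-1})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l}.
\end{equation}
Such systems arise, for instance, from discretized differential equations. If
$\A$ is a strong $\mathcal M$-tensor and $\bb$ is positive, there is exactly
one positive solution $\x^*$ \cite{DW}. The splitting methods of Liu, Li and
Vong \cite{LLV} compute it as a fixed point of a map $g$. Anderson acceleration
\cite{A} was applied to \eqref{system} by Niu et al.\ \cite{NDSZ} and by Liu,
Hu and Liu \cite{LHL}, whose algorithm RTSMRAA keeps the iterates $\z_k$
nonnegative.

Let $f(\x)=g(\x)-\x$, and let $c\in[0,1)$ be a Euclidean Lipschitz constant of
$g$ near $\x^*$. The main result of \cite{LHL}, Theorem~4.7, asserts that
iterates started close to $\x^*$ stay close to it and satisfy
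\begin{equation}\label{target}
 \|f(\z_k)\|\le\tau\,\bar c^{\,k}\|f(\z_0)\|,\qquad
 \bar c\in(c,1),\quad \tau=\frac{1+c}{1-c}.
\end{equation}

Estimates of this kind go back to Toth and Kelley \cite{TK}, whose argument is
the one adapted in \cite{LHL}. It first bounds the new error, to place the new
iterate in a ball, and then bounds the new residual by a second computation.
Chen and Kelley \cite{CK} weakened the smoothness assumption. Their argument,
which also appears in the recent work of Bian and Li \cite{BL}, compares $g$ at
the new iterate with $g$ at an auxiliary combination of old iterates. For a
local contraction, both points must first be placed in the ball. Bian and Li
require differentiability only at the fixed point. So do Lerman and Zhang
\cite[Theorem~7.1]{LZ}, who obtain better rates under an additional polynomial
condition on the Jacobian.

Thus the type of result is known, and our purpose is a shorter proof. We
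estimate the \emph{linearized residual}
$u(\x)=(\nabla g(\x^*)-I)(\x-\x^*)$ and replace the ball by a sublevel set of
$\|u\|$. Since $u$ is affine and defined everywhere, its value at the new
iterate can be computed before we know where that iterate lies. One inequality
then both locates the iterate and gives the rate. No separate invariance
estimate, auxiliary point or case distinction for restarts is needed. The
identity behind this inequality is a pointwise form of the cancellation in
\cite{TK}, and a related representation of the residual is used in the
supplement of \cite{LZ}, with which we have not made a line-by-line comparison.

We prove \eqref{target} whenever the constant $c$ in it exists, for every
memory length and all relaxation parameters. The printed statement of
\cite[Theorem~4.7]{LHL} needs three corrections, which are given in
Remark~\ref{corrections}. The main one is that the existence of $c$ is a
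hypothesis and cannot be deduced from the assumptions on $\A$.

Section~\ref{pre} fixes the notation and Section~\ref{alg} recalls the
algorithm. The proof is in Section~\ref{conv}. Section~\ref{ex} contains two
counterexamples, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

Inequalities between vectors, matrices or tensors are entrywise, as are the
powers $\x^{[p]}$. The set of positive vectors is $\R^n_{++}$. Let
$\mathcal I_l$ be the unit tensor, so that $\mathcal I_l\x^{l-1}=\x^{[l-1]}$. A
matrix $M$ multiplies a tensor $\mathcal B$ along its first index, so that
$(M\mathcal B)\x^{l-1}=M(\mathcal B\x^{l-1})$. The spectral radius
$\rho(\mathcal B)$ is the largest $|\lambda|$ for which
$\mathcal B\x^{l-1}=\lambda\x^{[l-1]}$ has a nonzero complex solution. A
\emph{strong $\mathcal M$-tensor} has the form $s\mathcal I_l-\mathcal B$ with
$\mathcal B\ge0$ and $s>\rho(\mathcal B)$.

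\begin{lemma}[\cite{DW}]
If $\A$ is a strong $\mathcal M$-tensor and $\bb\in\R^n_{++}$, then
\eqref{system} has exactly one solution $\x^*\in\R^n_{++}$.
\end{lemma}

Following \cite{LLV}, we call $\A=\E-\F$ a \emph{weak regular splitting} if
$\E=M\mathcal I_l$ for a nonsingular matrix $M$ with $M^{-1}\ge0$ and
$M^{-1}\F\ge0$. This includes the regular splittings, for which $\F\ge0$.
\emph{Throughout the paper, $\A$ is a strong $\mathcal M$-tensor,
$\bb\in\R^n_{++}$, and $\A=\E-\F$ is a weak regular splitting.} Put
$\mathcal T=M^{-1}\F$, $\bd=M^{-1}\bb$ and
\[
 g(\x)=(\mathcal T\x^{l-1}+\bd)^{[\frac1{l-1}]},\qquad f(\x)=g(\x)-\x
 \qquad(\x\ge0).
\]
The nonnegative matrix $M^{-1}$ has no zero row, so $\bd>0$ and $g$ is smooth
on $\R^n_{++}$. Multiplying \eqref{system} by $M^{-1}$ shows that
$g(\x^*)=\x^*$. We write $J=\nabla g(\x^*)$.

Fix a norm $\|\cdot\|$ on $\R^n$, and use the same symbol for its operator
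norm. In \cite{LHL} it is the Euclidean norm $\|\cdot\|_2$. Let
$\U_\delta=\{\x:\|\x-\x^*\|\le\delta\}$.

\section{The accelerated tensor splitting method}\label{alg}

Write $f_j=f(\z_j)$. At step $k$, all sums over $j$ run over the window
$\max\{0,k-m\}\le j\le k$.

\medskip
\noindent\textbf{Algorithm 1} (RTSMRAA \cite{LHL}). Take an integer $m\ge1$, a
bound $\kappa\ge1$ and $\z_0\in\R^n_{++}$. Set $\y_1=\z_1=g(\z_0)$. For
$k=1,2,\dots$:
\begin{enumerate}
\item Choose weights $\alpha_j$ that minimize $\|\sum_j\alpha_jf_j\|$ subject
to $\sum_j\alpha_j=1$, and form the candidate
$\y_{k+1}=\sum_j\alpha_jg(\z_j)$.
\item If $\y_{k+1}\ge0$ and the \emph{coefficient test}
$\sum_j|\alpha_j|\le\kappa$ holds, choose $\theta_k\in[0,1]$ and set
$\z_{k+1}=\theta_k\y_{k+1}+(1-\theta_k)g(\z_k)$. Otherwise set
$\z_{k+1}=g(\z_k)$.
\end{enumerate}
We regard $\y_1$, whose only weight is $1$, as passing the coefficient test.

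\begin{remark}\label{adm}
Call a point $\w$ \emph{admissible at step $k\ge0$} if there are weights
$\beta_j$ with
\begin{equation}\label{weights}
 \w=\sum_j\beta_jg(\z_j),\qquad \sum_j\beta_j=1,\qquad
 \sum_j|\beta_j|\le\kappa,\qquad \Big\|\sum_j\beta_jf_j\Big\|\le\|f_k\|.
\end{equation}
These points form a convex set. It contains $g(\z_k)$ and, by minimality, it
contains $\y_{k+1}$ if the coefficient test holds. Hence $\z_{k+1}$ is always
admissible.
\end{remark}

\section{Convergence analysis}\label{conv}

Split the residual into its linearization at $\x^*$ and a remainder:
\[
 u(\x)=(J-I)(\x-\x^*),\qquad r(\x)=f(\x)-u(\x)=o(\|\x-\x^*\|).
\]

\begin{lemma}\label{key}
If $\w=\sum_j\beta_jg(\z_j)$ and $\sum_j\beta_j=1$, then
\begin{equation}\label{identity}
 u(\w)=J\sum_j\beta_jf_j-\sum_j\beta_jr(\z_j).
\end{equation}
\end{lemma}

\begin{proof}
From $g(\x)=\x+f(\x)$ we get $u(g(\x))=u(\x)+(J-I)f(\x)=Jf(\x)-r(\x)$. Since
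$u$ is affine, $u(\w)=\sum_j\beta_ju(g(\z_j))$.
\end{proof}

Every Lipschitz constant $c$ of $g$ near $\x^*$ satisfies $\|J\|\le c$. The
next theorem therefore gives \eqref{target}, with $1$ in place of $\tau$.

\begin{theorem}\label{main}
Suppose that $\|J\|\le c<\bar c<1$ in the norm used by Algorithm~1. For every
$\hat\delta>0$ there is $\delta_0>0$ such that every run with
$\z_0\in\U_{\delta_0}$ satisfies
\[
 \z_k\in\U_{\hat\delta}\cap\R^n_{++},\qquad
 \|f(\z_k)\|\le\bar c^{\,k}\|f(\z_0)\|\qquad(k\ge0).
\]
The same holds with $\y_k$ in place of $\z_k$ whenever $\y_k$ passes the
coefficient test.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1)$ with
$c+\varepsilon\kappa\bar c^{\,-m}\le(1-\varepsilon)\bar c$. Since
$\|u(\x)\|\ge(1-c)\|\x-\x^*\|$, the remainder $r$ is $o(\|u\|)$ as
$\x\to\x^*$, and hence also $o(\|f\|)$, because $f=u+r$. So for some $\eta>0$
the neighborhood $\V=\{\x:\|u(\x)\|\le\eta\}$ of $\x^*$ lies in
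$\U_{\hat\delta}\cap\R^n_{++}$, and $\|r\|\le\varepsilon\|f\|$ on $\V$. Take
$\delta_0$ so small that $\z_0\in\V$ and $\|f_0\|\le\eta$ whenever
$\z_0\in\U_{\delta_0}$.

Assume that $\z_j\in\V$ and $\|f_j\|\le\bar c^{\,j}\|f_0\|$ for all $j\le k$,
and let $\w$ be admissible at step $k$. By \eqref{identity} and
\eqref{weights},
\begin{equation}\label{estimate}
 \|u(\w)\|\le c\,\bar c^{\,k}\|f_0\|+\varepsilon\kappa\,\bar c^{\,k-m}\|f_0\|
 \le(1-\varepsilon)\,\bar c^{\,k+1}\|f_0\|.
\end{equation}
The right side is at most $\eta$, so $\w\in\V$. Therefore
$(1-\varepsilon)\|f(\w)\|\le\|u(\w)\|$, and \eqref{estimate} gives
$\|f(\w)\|\le\bar c^{\,k+1}\|f_0\|$. By Remark~\ref{adm} this applies to
$\z_{k+1}$, which closes the induction, and to $\y_{k+1}$ if it passes the
coefficient test.
\end{proof}

This completes the proof of the main result. As in the proof in \cite{LHL},
the starting radius depends on $\bar c$. If we keep the factor $\tau$, one
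radius serves for all $\bar c$, and even for $\bar c=c$. This also yields the
error bound of \cite[Corollary~4.8]{LHL}.

\begin{corollary}\label{endpoint}
Suppose that $g$ has Lipschitz constant $c\in[0,1)$ on
$\U_\delta\subset\R^n_{++}$, and let $\tau=(1+c)/(1-c)$. For every
$\hat\delta\in(0,\delta]$ there is $\delta_0>0$ with the following property. If
$\z_0\in\U_{\delta_0}$, then all $\z_k$, and all $\y_k$ that pass the
coefficient test, lie in $\U_{\hat\delta}$, and
\[
 \|f_k\|\le\tau c^k\|f_0\|,\qquad
 \|\z_k-\x^*\|\le\tau^2c^k\|\z_0-\x^*\|\qquad(k\ge1).
\]
\end{corollary}

\begin{proof}
If $c=0$, then $g=\x^*$ on $\U_\delta$, so $\y_k=\z_k=\x^*$ for $k\ge1$. Let
$c>0$. On $\U_\delta$ we have
\begin{equation}\label{equiv}
 (1-c)\|\x-\x^*\|\le\|f(\x)\|\le(1+c)\|\x-\x^*\|.
\end{equation}
By Taylor's theorem and \eqref{equiv}, $\|r\|\le\gamma\|f\|^2$ on $\U_\delta$
for some $\gamma$. Apply Theorem~\ref{main} with $\bar c=q$ for a fixed
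$q\in(c,\sqrt c)$. It gives the asserted confinement and
$\|r(\z_j)\|\le\gamma q^{2j}\|f_0\|^2$. Since $f=u+r$, \eqref{identity} yields
\[
 \|f_{k+1}\|\le c\|f_k\|+(\kappa+1)\gamma q^{2k-2m}\|f_0\|^2.
\]
Dividing by $c^{k+1}$ and summing, we obtain
\[
 c^{-k}\|f_k\|\le
 \Big(1+\frac{(\kappa+1)\gamma q^{-2m}}{c-q^2}\|f_0\|\Big)\|f_0\|.
\]
As $\tau>1$, the bracket is at most $\tau$ when $\delta_0$ is small. The error
bound follows from \eqref{equiv}.
\end{proof}

The hypothesis of Theorem~\ref{main} can always be met by a choice of norm. The
fact that $\rho(J)<1$ goes back to \cite{LLV}, and the construction of the norm
is standard. We include the short argument for completeness.

\begin{proposition}\label{norm}
There is an inner product, depending on $J$, whose norm satisfies $\|J\|<1$.
Theorem~\ref{main} applies when the least-squares problems of Algorithm~1 are
posed in that norm.
\end{proposition}

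\begin{proof}
We have $J\ge0$ because $\mathcal T\ge0$. Differentiating
\[
 g_i(t\x^*)^{l-1}=t^{l-1}\big((x_i^*)^{l-1}-d_i\big)+d_i
\]
at $t=1$ gives $(J\x^*)_i=x_i^*-d_i(x_i^*)^{2-l}<x_i^*$. Thus $J$ is a strict
contraction for the norm $\max_i|v_i|/x_i^*$, and its powers decay
geometrically. Hence $\|\bv\|^2=\sum_{p\ge0}\|J^p\bv\|_2^2$ defines an inner
product norm. It satisfies $\|J\bv\|^2=\|\bv\|^2-\|\bv\|_2^2$, so $\|J\|<1$ by
compactness of the unit sphere.
\end{proof}

\begin{remark}\label{corrections}
We read the starting condition of \cite[Theorem~4.7]{LHL} as its proof does:
$\z_0$ is sufficiently close to $\x^*$. Three assertions attached to that
theorem are false as printed and have been corrected above.
\begin{enumerate}
\item The constant $c$ comes from \cite[Lemma~4.4]{LHL}, which infers
Euclidean contractivity from $\rho(J)<1$. This inference fails, and without
contractivity \eqref{target} can fail for every choice of $\tau$ and
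$\bar c<1$; see Example~\ref{unstable}.
\item The ball $\U_{\hat\delta}$ is said to lie in
$\mathbb I=\{\x>0:0<\A\x^{l-1}\le\bb\}$. No ball about $\x^*$ does, since
$\A(t\x^*)^{l-1}>\bb$ for $t>1$. We omit this inclusion, and we do not need the
assumption $\z_0\in\mathbb I$ either.
\item All candidates $\y_k$ are said to lie in $\U_{\hat\delta}$. Those that
fail the coefficient test need not; see Example~\ref{rejected}. The algorithm
discards them, so this does not affect the iterates.
\end{enumerate}
\end{remark}

\section{Examples}\label{ex}

In this section the norm is Euclidean. Lerman and Zhang
\cite[Theorem~5.3]{LZ} show that Anderson acceleration can be slower than the
plain iteration when the spectral radius is below the norm. The first example
exhibits actual growth under the hypotheses of \cite{LHL}, for every order $l$.

\begin{example}\label{unstable}
Let $l\ge2$, $n=2$ and
\[
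 J=\frac1{11}\begin{pmatrix}8&12\\0&8\end{pmatrix},\qquad
 \x^*=\begin{pmatrix}5\\1\end{pmatrix},\qquad
 \bv=\begin{pmatrix}2\\1\end{pmatrix},\qquad
 D=\begin{pmatrix}5^{l-2}&0\\0&1\end{pmatrix}.
\]
Take $\E=\mathcal I_l$, $\F=(DJD^{-1})\mathcal I_l\ge0$ and
$\bb=D(I-J)\x^*=\frac3{11}D(1,1)^T>0$. Since $\rho(\F)=8/11$, the tensor
$\A=\E-\F$ is a strong $\mathcal M$-tensor, and the splitting is regular. From
$(\x^*)^{[l-1]}=D\x^*$ we see that $\x^*$ solves \eqref{system}, and
differentiation gives $\nabla g(\x^*)=D^{-1}(DJD^{-1})D=J$.

Run Algorithm~1 with $m=1$, $\theta_k=1$ and any $\kappa\ge6$ from
$\z_0=\x^*-t(I-J)^{-1}\bv$. For small $t>0$ this point lies in $\mathbb I$,
because $\A\z_0^{l-1}=\bb-t(l-1)D\bv+O(t^2)$. Put $\lambda=64/55$. We use two
computations.
\begin{itemize}
\item The point of least norm on the line through $\bv$ and $J\bv$ is
$\mathbf p=\frac{16}5\bv-\frac{11}5J\bv=\frac45(1,2)^T$, because $\mathbf p$ is
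orthogonal to $J\bv-\bv=\frac3{11}(2,-1)^T$. Moreover,
$J\mathbf p=\lambda\bv$.
\item The point of least norm on the line through $J\bv$ and $\lambda\bv$ is
$\lambda\bv$, because $\bv$ is orthogonal to
$J\bv-\lambda\bv=\frac{12}{55}(1,-2)^T$.
\end{itemize}
Let $\bv_{2i}=\lambda^i\bv$ and $\bv_{2i+1}=\lambda^iJ\bv$. We claim that
$u(\z_k)=t\bv_k+o(t)$ for each fixed $k$ as $t\to0^+$. Since $I-J$ is
invertible, this implies $\z_k=\x^*+O(t)$, $r(\z_k)=o(t)$ and
$f_k=t\bv_k+o(t)$.

The claim holds for $k=0$ by definition and for $k=1$ by \eqref{identity}.
Suppose that it holds up to $k\ge1$. Since $\bv_{k-1}\ne\bv_k$, the minimizing
weights are unique for small $t$ and depend continuously on
$(f_{k-1}/t,f_k/t)$. They therefore tend to $(\frac{16}5,-\frac{11}5)$ for odd
$k$ and to $(0,1)$ for even $k$. Thus $\y_{k+1}\to\x^*>0$, and both tests pass
for small $t$. Now \eqref{identity} gives the claim for $k+1$.

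Consequently
\[
 \lim_{t\to0^+}\frac{\|f_{2i}\|_2}{\|f_0\|_2}=\Big(\frac{64}{55}\Big)^i
 \qquad\text{for every }i.
\]
The ratios $\|f_k\|_2/\|f_0\|_2$ are thus unbounded over $k$ and
$\z_0\in\mathbb I\cap\U_\delta$, however small $\delta$ is. No estimate of the
form \eqref{target} can hold.
\end{example}

The second example uses the freedom to choose among minimizers. A scalar
example exploiting the same freedom is due to Lerman and Zhang; see the account
in \cite[Section~1]{QLD}.

\begin{example}\label{rejected}
Let $n=1$, $l=3$, $\E=2$ and $\A=\F=\bb=1$. Then $g(x)=\sqrt{(x^2+1)/2}$ is a
strictly convex contraction with fixed point $1$. Take $m=2$, $\theta_1=0$ and
any $z_0\in(0,1)$, so that $z_0<z_1<z_2$. By strict convexity the three points
$(z_j,g(z_j))$ are not collinear, and hence neither are the points
$(f_j,g(z_j))$. For every $Y\in\R$ there are therefore weights of sum one with
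$\sum_j\alpha_jf_j=0$ and $\sum_j\alpha_jg(z_j)=Y$. These weights are
minimizers, and they give $y_3=Y$. So the candidates cannot be confined without
the coefficient test.
\end{example}

\section{Conclusion}\label{concl}

When the splitting map is locally contractive in the norm of the least-squares
problem, the local convergence of RTSMRAA follows from the identity
\eqref{identity} and the single estimate \eqref{estimate}. Relaxed steps and
restarts are covered together because the admissible points form a convex set.
The strong $\mathcal M$-tensor hypotheses guarantee contractivity in some inner
product, but they do not guarantee the residual bound for the Euclidean one.

\end{document}
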